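\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Schwartz's Conjecture for Tournaments of Size at Most 15}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimal retentive sets whose union is the tournament equilibrium set ($\tau$ for short). Schwartz's Conjecture asserts that each tournament has only one such set. The conjecture fails for a tournament of size 24, but Yang (2016) proved it up to size 14, by a computer-assisted classification of small minimal $\tau$-retentive sets followed by a long case analysis. We give a short, self-contained proof of a slightly stronger result: in a tournament of any size, two distinct minimal $\tau$-retentive sets have at least 16 vertices in total. In particular, the conjecture is true up to size 15. The proof uses no classification and no computer. It rests on an inductive lemma which says that a $\tau$-retentive set of size at most 11 is never contained in the union of two outneighborhoods.
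\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Tournaments arise whenever a group decides among alternatives by comparing them in pairs, for instance by majority votes without ties. An alternative that wins all of its comparisons, a \emph{Condorcet winner}, is the obvious choice. Since majorities can be cyclic, there may be no such alternative, and a tournament solution is needed to name the winners. One such solution is the \emph{tournament equilibrium set} $\tau$ of Schwartz~\cite{Schwartz1990}. Roughly, a set of alternatives is $\tau$-retentive if it contains, along with each of its members $v$, the alternatives that $\tau$ chooses among those that beat $v$. The winners are the members of the minimal $\tau$-retentive sets (Section~\ref{sec:preliminaries} has the formal definitions).

Schwartz's Conjecture~\cite{Schwartz1990} states that no tournament has more than one minimal $\tau$-retentive set. It is equivalent to several desirable properties of $\tau$, among them monotonicity~\cite{Laffond1993}. Brandt et al.~\cite{BrandtEtAl2013} refuted the conjecture, and Brandt and Seedig~\cite{BrandtSeedig2013} found a counterexample of size 24. On the positive side, Brandt, Fischer, Harrenstein and Mair~\cite{BrandtEtAl2010} verified it up to size 12 by exhaustive search, and Mnich, Shrestha and Yang~\cite{MSY2015} proved it for some infinite classes of tournaments. Recently, Dickey and Terzoglou~\cite{DT2026} proved it for tournaments in which some vertex has at most four inneighbors, a class that includes all tournaments of size at most 10.

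To our knowledge, the best bound on the size so far is 14, due to Yang~\cite{Yang2016}. His Theorems~4--7 state that no tournament, however large, has two distinct minimal $\tau$-retentive sets whose sizes are
\begin{equation}
\label{eq:yang}
(3,k)\text{ with }k\leq 12,\qquad (5,k)\text{ with }k\leq 10,\qquad (6,k)\text{ with }6\leq k\leq 8,\qquad\text{or}\qquad (7,7),
\end{equation}
and his Corollary~1 deduces the conjecture up to size 14. His proof first determines the tournaments that a minimal $\tau$-retentive set of size at most 7 can induce. There are 2, 2 and 26 of them for the sizes 5, 6 and 7, and the last two lists are obtained by computer. The possible pairs are then excluded case by case, with the help of a structure theorem for domination graphs~\cite{Fisher1998} and a second computer enumeration.

In this paper, we prove directly from the definition that two distinct minimal $\tau$-retentive sets $R_1$ and $R_2$ of any tournament satisfy
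\[
|R_1|+|R_2|\geq 16
\]
(Theorem~\ref{thm:main}). This excludes every pair in~\eqref{eq:yang} and gives Schwartz's Conjecture up to size 15. Along the way we show that $|R_1|=3$ forces $|R_2|\geq 25$ (Theorem~\ref{thm:triangle}). Yang's lists are neither used nor rederived here, and no proof below depends on an earlier result.

To obtain these results, we set aside the question of which tournament a $\tau$-retentive set induces, and ask only whether two vertices can together dominate all of it. This configuration is the basis of the counterexample in~\cite{BrandtSeedig2013}, where it occurs for sets of size 12. In a closely related computation, Brandt, Brill, Seedig and Suksompong~\cite{BBSS2018} found by exhaustive search that a smallest tournament in which some vertex lies outside $\tau$ both before and after the reversal of all its arcs has size 13. Our main step (Lemma~\ref{lem:key}) is a short induction showing that the configuration cannot occur for sets of size at most 11. It borrows an observation familiar from lower bounds for Sch\"utte's problem~\cite{Erdos1963,Szekeres1965}: a vertex that dominates all inneighbors of $v$ has no inneighbor in common with $v$.

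\section{Preliminaries}
\label{sec:preliminaries}
\textbf{Tournament.} A \emph{tournament} $T$ consists of a finite nonempty vertex set $V(T)$ and an asymmetric relation $\succ$ such that $u\succ v$ or $v\succ u$ for all distinct $u,v\in V(T)$. Its \emph{size} is $|V(T)|$. If $u\succ v$, we say that $u$ \emph{dominates} $v$, that $u$ is an \emph{inneighbor} of $v$, and that $v$ is an \emph{outneighbor} of $u$. We write $N^-(v)$ and $N^+(v)$ for the sets of inneighbors and outneighbors of $v$ in $T$. Neither set contains $v$. A \emph{source} is a vertex without inneighbors, and a \emph{directed triangle} consists of three vertices with $a\succ b\succ c\succ a$. The subtournament induced by a nonempty set $X\subseteq V(T)$ is denoted by $T[X]$.

A \emph{common inneighbor} of two vertices is a vertex that dominates both. Throughout, \emph{two vertices are allowed to coincide unless they are said to be distinct}. Thus a common inneighbor of $v$ and $v$ is just an inneighbor of $v$.

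\smallskip
\textbf{Tournament Equilibrium Set.} The set $\tau(T)$ is defined by recursion on the size of $T$. For a vertex $v$ that is not a source, write
\[
\tau_v=\tau(T[N^-(v)]).
\]
A nonempty set $R\subseteq V(T)$ is a \emph{$\tau$-retentive set} of $T$ if $\tau_v\subseteq R$ for every $v\in R$ that is not a source of $T$. It is \emph{minimal} if none of its proper subsets is $\tau$-retentive, and $\tau(T)$ is the union of the minimal $\tau$-retentive sets of $T$. There is at least one such set, because $V(T)$ is $\tau$-retentive.

A union of $\tau$-retentive sets is $\tau$-retentive, so the tournament equilibrium set of any tournament is itself $\tau$-retentive. Hence, if $R$ is a $\tau$-retentive set of $T$ and $v\in R$ is not a source of $T$, then
\begin{equation}
\label{eq:descent}
\tau_v\text{ is a $\tau$-retentive set of }T[N^-(v)],\qquad\text{and}\qquad \emptyset\neq\tau_v\subseteq R\cap N^-(v).
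\end{equation}

\smallskip
\textbf{$(T_j,T_k)$-$\tau$-Retentive Tournament.} Following~\cite{Yang2016}, where $T_n$ stands for the class of tournaments of size $n$, we call a tournament \emph{$(T_j,T_k)$-$\tau$-retentive} if it has two distinct minimal $\tau$-retentive sets, one of size $j$ and one of size $k$. The tournament may have any number of further vertices.

\smallskip
We will use the following averaging fact twice.

\begin{lemma}
\label{lem:average}
Let $X$ and $Y$ be disjoint vertex sets of a tournament, not both empty. Then some vertex in one of the two sets has at most $(|X|+|Y|)/4$ inneighbors in the other.
\end{lemma}
\begin{proof}
There are $|X||Y|\leq (|X|+|Y|)^2/4$ arcs between $X$ and $Y$, and each of them enters exactly one of the $|X|+|Y|$ vertices.
\end{proof}

\section{Small $\tau$-Retentive Sets}
\label{sec:small}
This section deals with a single $\tau$-retentive set, which need not be minimal. Our question is the following.

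``Can two vertices together dominate every vertex of a small $\tau$-retentive set?''

The second statement of the next lemma gives the answer. Each of the two statements serves to prove the other.

\begin{lemma}
\label{lem:key}
Let $R$ be a $\tau$-retentive set of a tournament $T$, and let $x$ and $y$ be any two vertices of $T$, inside or outside $R$.

(a) If $|R|\leq 12$, then every two vertices of $R\cap N^+(x)$ have a common inneighbor in $R\setminus N^+(x)$.

(b) If $|R|\leq 11$, then some vertex of $R$ is dominated by neither $x$ nor $y$.
\end{lemma}
\begin{proof}
We use strong induction on $|R|$. Assume that both statements hold for all smaller $\tau$-retentive sets, in all tournaments and for all choices of $x$ and $y$.

\medskip
(a) Let $u,v\in R\cap N^+(x)$, named so that $u=v$ or $u\succ v$. Put $z=x$ if $u=v$, and $z=u$ otherwise. Both $x$ and $z$ are vertices of $T[N^-(v)]$. By~\eqref{eq:descent}, $\tau_v$ is a $\tau$-retentive set of this tournament, and $|\tau_v|\leq |R|-1\leq 11$. Statement~(b) for $\tau_v$ gives a vertex $w\in\tau_v\subseteq R\cap N^-(v)$ that is dominated by neither $x$ nor $z$. Thus $w\in R\setminus N^+(x)$ and $w\succ v$, which suffices if $u=v$. Otherwise $u=z$ does not dominate $w$, and $w\neq u$ because $u\in N^+(x)$. Hence $w\succ u$ as well.

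\medskip
(b) Suppose that $R\subseteq N^+(x)\cup N^+(y)$. Split $R$ into
\[
X=R\cap N^+(x)\qquad\text{and}\qquad Y=R\setminus N^+(x).
\]
Then $Y\subseteq R\cap N^+(y)$ and $R\setminus N^+(y)\subseteq X$. We have just proved~(a) for $R$ and an arbitrary vertex of $T$. Applying it to $x$ and to $y$, we obtain that
\begin{equation}
\label{eq:cross}
\text{every two vertices in one of the sets $X,Y$ have a common inneighbor in the other.}
\end{equation}
From now on we use only~\eqref{eq:cross}, which is symmetric in $X$ and $Y$. Since $11/4<3$, Lemma~\ref{lem:average} allows us to assume that some $v\in X$ has at most two inneighbors in $Y$. It has at least one by~\eqref{eq:cross}, so we can write $Y\cap N^-(v)=\{a,b\}$, possibly with $a=b$. By~\eqref{eq:cross}, some $u\in X$ dominates $a$ and $b$. But then $u$ and $v$ have no common inneighbor in $Y$, contrary to~\eqref{eq:cross}.
\end{proof}

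\textbf{Remark.} The number 11 in~(b) cannot be increased. The tournament of Brandt and Seedig~\cite{BrandtSeedig2013} has a $\tau$-retentive set of size 12 that consists of two halves, each of which lies in the outneighborhood of a single vertex.

\section{Tournaments with Two Minimal $\tau$-Retentive Sets}
\label{sec:two}
We now turn to tournaments that violate Schwartz's Conjecture, and ask:

``How small can two distinct minimal $\tau$-retentive sets of one tournament be?''

We begin with some basic facts. They are known (see~\cite{MSY2015} and~\cite[Section~4]{Yang2016}), and we include their proof for completeness.

\begin{lemma}
\label{lem:basic}
Let $R_1$ and $R_2$ be distinct minimal $\tau$-retentive sets of a tournament $T$. Then $R_1\cap R_2=\emptyset$. Moreover, for $i=1,2$, either $T[R_i]$ is a directed triangle or $|R_i|\geq 4$.
\end{lemma}
\begin{proof}
If $R_1\cap R_2$ were nonempty, it would be $\tau$-retentive, and hence equal to both $R_1$ and $R_2$ by minimality.

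For the second claim, it suffices to show that every vertex of $R_i$ has an inneighbor in $R_i$. Suppose that, say, $s\in R_1$ has none in $R_1$. By~\eqref{eq:descent}, $s$ is a source of $T$. Take any $v\in R_2$. Then $s$ is a source of $T[N^-(v)]$, so $\{s\}$ is a minimal $\tau$-retentive set of that tournament. Hence $s\in\tau_v\subseteq R_2$, although $R_1$ and $R_2$ are disjoint.
\end{proof}

We treat the directed triangle first. The choice of the vertex $v$ below is taken from the proof of~\cite[Theorem~4]{Yang2016}. One application of Lemma~\ref{lem:key} replaces the case analysis that follows it there.

\begin{theorem}
\label{thm:triangle}
If $k\leq 24$, then no tournament is $(T_3,T_k)$-$\tau$-retentive.
\end{theorem}
\begin{proof}
Suppose that $R_1$ and $R_2$ are distinct minimal $\tau$-retentive sets of $T$ with $|R_1|=3$ and $|R_2|\leq 24$. By Lemma~\ref{lem:basic}, they are disjoint and $T[R_1]$ is a directed triangle. Two distinct vertices of $R_1$ therefore have no common inneighbor in $R_1$. By Lemma~\ref{lem:key}(a), no vertex of $T$ dominates two distinct vertices of $R_1$.

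The average indegree in $T[R_2]$ is $(|R_2|-1)/2<12$, so some $v\in R_2$ has at most 11 inneighbors in $R_2$. As $v$ dominates at most one vertex of $R_1$, there are distinct $x,y\in R_1\cap N^-(v)$. By~\eqref{eq:descent}, we have $|\tau_v|\leq 11$, and Lemma~\ref{lem:key}(b) applies to $\tau_v$ in $T[N^-(v)]$. It gives a vertex of $\tau_v\subseteq R_2$ that is dominated by neither $x$ nor $y$. This vertex lies outside $R_1$, so it dominates both $x$ and $y$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
If $j+k\leq 15$, then no tournament is $(T_j,T_k)$-$\tau$-retentive.
\end{theorem}
\begin{proof}
Suppose that $R_1$ and $R_2$ are distinct minimal $\tau$-retentive sets of $T$ with $|R_1|+|R_2|\leq 15$. By Lemma~\ref{lem:basic} and Theorem~\ref{thm:triangle}, they are disjoint and each has at least four vertices. Hence each has at most 11 vertices, and both parts of Lemma~\ref{lem:key} apply to both sets.

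Since $15/4<4$, Lemma~\ref{lem:average} allows us to assume, by symmetry, that some $x\in R_1$ has at most three inneighbors in $R_2$. Choose distinct $a,b,c\in R_2$ such that
\begin{equation}
\label{eq:abc}
R_2\setminus N^+(x)=R_2\cap N^-(x)\subseteq\{a,b,c\},
\end{equation}
and name them so that $a\succ c$.

Every two vertices of $R_2$ have a common inneighbor in $R_2$. Indeed, by Lemma~\ref{lem:key}(b) for $R_1$, some $y\in R_1$ is dominated by neither of them. As $y\notin R_2$, both of them lie in $N^+(y)$, and Lemma~\ref{lem:key}(a) for $R_2$ and $y$ gives a common inneighbor in $R_2$.

We may therefore pick a common inneighbor $u\in R_2$ of $a$ and $b$, and then a common inneighbor $v\in R_2$ of $u$ and $c$. The vertex $u$ differs from $a$ and $b$, and also from $c$ because $u\succ a\succ c$. The vertex $v$ differs from $c$, and also from $a$ and $b$ because $v\succ u\succ a$ and $v\succ u\succ b$. So $u,v\in N^+(x)$ by~\eqref{eq:abc}. By Lemma~\ref{lem:key}(a) for $R_2$ and $x$, together with~\eqref{eq:abc}, one of $a,b,c$ is a common inneighbor of $u$ and $v$. However, $u$ dominates $a$ and $b$, and $v$ dominates $c$, a contradiction.
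\end{proof}

Each pair in~\eqref{eq:yang} has sum at most 15, so Theorem~\ref{thm:main} contains Theorems~4--7 of~\cite{Yang2016}. Since distinct minimal $\tau$-retentive sets are disjoint, it also yields the following extension of~\cite[Corollary~1]{Yang2016}.

\begin{corollary}
\label{cor:schwartz}
Every tournament with at most 15 vertices has exactly one minimal $\tau$-retentive set.
\end{corollary}

\section{Conclusion}
We have shown by an elementary argument that (i) no two vertices together dominate all of a $\tau$-retentive set of size at most 11; (ii) two distinct minimal $\tau$-retentive sets of a tournament have at least 16 vertices in total; and (iii) Schwartz's Conjecture is true up to size 15.

Two questions are left open. First, by Corollary~\ref{cor:schwartz} and~\cite{BrandtSeedig2013}, a smallest counterexample to Schwartz's Conjecture has between 16 and 24 vertices, and we do not know the exact number. Second, Yang~\cite[Conjecture~1]{Yang2016} conjectured that a minimal $\tau$-retentive set of size 3 is always the only minimal one, that is, that Theorem~\ref{thm:triangle} holds for every $k$. Our result shows that a counterexample to this would need at least 28 vertices.

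\begin{thebibliography}{99}

\bibitem{BBSS2018}
F.~Brandt, M.~Brill, H.~G. Seedig, and W.~Suksompong.
\newblock On the structure of stable tournament solutions.
\newblock \emph{Economic Theory}, 65(2):483--507, 2018. arXiv:2004.01651.

\bibitem{BrandtEtAl2013}
F.~Brandt, M.~Chudnovsky, I.~Kim, G.~Liu, S.~Norin, A.~Scott, P.~Seymour, and S.~Thomass\'e.
\newblock A counterexample to a conjecture of Schwartz.
\newblock \emph{Social Choice and Welfare}, 40:739--743, 2013.

\bibitem{BrandtEtAl2010}
F.~Brandt, F.~Fischer, P.~Harrenstein, and M.~Mair.
\newblock A computational analysis of the tournament equilibrium set.
\newblock \emph{Social Choice and Welfare}, 34(4):597--609, 2010.

\bibitem{BrandtSeedig2013}
F.~Brandt and H.~G. Seedig.
\newblock A tournament of order 24 with two disjoint TEQ-retentive sets.
\newblock arXiv:1302.5592, 2013.

\bibitem{DT2026}
E.~Dickey and A.~Terzoglou.
\newblock The tournament equilibrium set is PSPACE-complete, even under hereditary uniqueness.
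\newblock arXiv:2611.17312, 2026.

\bibitem{Erdos1963}
P.~Erd\H{o}s.
\newblock On a problem in graph theory.
\newblock \emph{The Mathematical Gazette}, 47:220--223, 1963.

\bibitem{Fisher1998}
D.~C. Fisher, J.~R. Lundgren, S.~K. Merz, and K.~B. Reid.
\newblock The domination and competition graphs of a tournament.
\newblock \emph{Journal of Graph Theory}, 29(2):103--110, 1998.

\bibitem{Laffond1993}
G.~Laffond, J.-F. Laslier, and M.~Le~Breton.
\newblock More on the tournament equilibrium set.
\newblock \emph{Math\'ematiques et sciences humaines}, 31(123):37--44, 1993.

\bibitem{MSY2015}
M.~Mnich, Y.~R. Shrestha, and Y.~Yang.
\newblock When does Schwartz conjecture hold?
\newblock In \emph{Proceedings of IJCAI}, pages 603--609, 2015.

\bibitem{Schwartz1990}
T.~Schwartz.
\newblock Cyclic tournaments and cooperative majority voting: A solution.
\newblock \emph{Social Choice and Welfare}, 7:19--29, 1990.

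\bibitem{Szekeres1965}
E.~Szekeres and G.~Szekeres.
\newblock On a problem of Sch\"utte and Erd\H{o}s.
\newblock \emph{The Mathematical Gazette}, 49:290--293, 1965.

\bibitem{Yang2016}
Y.~Yang.
\newblock A further step towards an understanding of the tournament equilibrium set.
\newblock arXiv:1611.03991, 2016.

\end{thebibliography}
\end{document}
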